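\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{define}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Sort}{\textsc{Sort}}

\title{Private Causal Ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many causal discovery methods work by ordering $d$ variables so that causes come before their effects. We ask what it costs to make an arbitrary such method differentially private. A causal graph can have exponentially many valid orders, so correct runs of a method need never agree, and private majority voting does not apply. We give a linear-time, purely $\epsilon$-differentially private algorithm that combines $O(d\log(d/\beta)/\epsilon)$ runs of a reliable method into an order that is valid with probability $1-\beta$. This number is optimal up to a constant. The lower bound holds for additive noise models in which a single record reveals a valid order, and it stays linear in $d$ under approximate privacy. For methods with no reliability guarantee, $\tilde O(d/\epsilon)$ runs suffice to preserve the error probability of every edge up to a factor $O(\log^2 d)$. Finally, if one-way functions exist, no efficient private algorithm can combine orders that are each valid with probability $0.99$ into one that is valid with probability $2/3$, although an inefficient algorithm can.
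\end{abstract}

\section{Introduction}

A causal order lists the variables of a system so that each one appears after its causes. Once such an order is known, finding the causal graph reduces to variable selection. For this reason many methods for the additive noise model (ANM) \cite{hoyer} estimate an order first \cite{shimizu,peters,buhlmann,rolland}. Their inputs are often medical or financial records, and the published order should not expose any one of them.

Kusner et al.\ \cite{kusner} introduced differentially private causal inference. They treat two variables and bound the sensitivity of four dependence scores, computed from kernel ridge regression with a train/test split. They leave open other scores, other causal frameworks, and procedures without a split. Behind these lies a general question: \emph{how much more data does it take to run any causal inference method privately?}

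With two variables one can run the method on disjoint blocks of the data and release a noisy majority \cite{nrs}. With $d$ variables the right answer is no longer unique, and this breaks down. Suppose that the blocks return the $d$ rotations of $(1,\ldots,d)$ equally often. Each relation ``$j$ before $j+1$'' (mod $d$) then wins a $1-1/d$ share of the vote, yet one of these relations must be reversed. A private algorithm has to distinguish such relations from unanimous ones, which may be true edges. The natural remedy is to elect the next variable $d$ times. Since a winner may have only a $1/d$ share, standard composition then calls for about $d^2/\epsilon$ blocks, or $d^{3/2}/\epsilon$ under approximate privacy.

We show that the right number is $\Theta(d\log d/\epsilon)$. Under pure privacy, this is the number needed even when all blocks return the same order. Our algorithms see only the orders that the blocks return, so they apply to every regression technique and every score, with no bound on the data or on any sensitivity. We also cover methods that make frequent mistakes, and we prove statistical and computational lower bounds. To our knowledge these are the first tight bounds for privatizing an arbitrary causal ordering method.

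\section{Related Work}

Work on private causal graphs after \cite{kusner} has privatized particular constraint-based and score-based algorithms, by bounding the sensitivity of their statistics \cite{wang,gradu,curate}. Among black-box techniques, sample-and-aggregate \cite{nrs} requires the block outputs to lie close together, and its recent refinements \cite{linder,steinke} concern real-valued outputs. Valid orders of one graph can disagree on almost every pair.

Private rank aggregation \cite{hay,alabi,hillebrand} is the closest problem. Its aim is to minimize the average distance to $T$ input rankings. The known guarantees carry additive errors of order at least $d^{5/2}/(\epsilon T)$ pairs. When $T$ is near $d/\epsilon$ they therefore allow many unanimous pairs to be reversed.

Our first algorithm charges each decision to the records that support it. This idea comes from private set cover \cite{gupta} and was developed in \cite{kaplan,ghazi}. There, all supporters of a decision are charged in full, which for us would exhaust the data when the blocks agree. The reorder-slice-compute technique \cite{cohen} spends only a slice of the data at each step, but gives approximate privacy and loses a factor $\log(1/\delta)$. We use fractional payments, as proportional voting rules do \cite{skowron}, and set the total payment equal to a log-likelihood ratio. This gives pure privacy with no such loss.

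Our second algorithm privatizes directed ball growing \cite{seymour,bernstein}, using comparisons of increasing precision in the spirit of \cite{ligett}. Our sample size bound uses group privacy in a way similar to lower bounds for private sampling \cite{rsss}. Our hardness proof starts from the signature-and-PCP argument of Ullman and Vadhan \cite{uv}. It amplifies their gap by self-composition, a standard device for minimum monotone satisfying assignment \cite{abmp}.

\section{Background}

Each individual contributes one record $(X_1,\ldots,X_d)$, and records are i.i.d. Throughout, $d\ge2$, $[d]=\{1,\ldots,d\}$, $\epsilon,\beta\in(0,1]$, and $\log$ is the natural logarithm. Running times of our algorithms count operations on real numbers.

\subsection{Additive Noise Model}

\begin{define}
The variables satisfy an \textbf{ANM} on a directed acyclic graph (DAG) $G$ if
\[
X_j=f_j(X_{\mathrm{pa}(j)})+N_j\qquad\text{for all }j,
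\]
where $\mathrm{pa}(j)$ is the set of parents of $j$ and the $N_j$ are independent. An order of $[d]$ is \textbf{valid} for $G$ if $u$ precedes $v$ for every edge $u\to v$. The model is an \textbf{event-time ANM} if $N_j>0$ and each $f_j$ is at least as large as each of its arguments.
\end{define}

In an event-time ANM, $X_j$ is the time of an event that can occur only after its causes. The case $f_j=\max$ is used to model the accumulation of mutations \cite{beerenwinkel}. Sorting a single record from such a model gives a valid order. We use these models for lower bounds. Our algorithms need no model assumption.

\subsection{Inferring a Causal Order}

A \emph{method} is any procedure, possibly randomized, that maps $m$ records to an order. Given $n=mT$ records, we split them into $T$ blocks and run the method independently on each, obtaining orders $\pi_1,\ldots,\pi_T$. An \emph{aggregator} maps these to a single order $\sigma$. The \emph{reversal rate} of a pair is
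\[
\ell(u,v):=\frac1T\,\bigl|\{i: v\text{ precedes }u\text{ in }\pi_i\}\bigr|,\qquad \ell(u,u):=0 .
\]
For $u\ne v$ we have $\ell(u,v)+\ell(v,u)=1$. Transitivity of each $\pi_i$ gives the triangle inequality $\ell(u,w)\le\ell(u,v)+\ell(v,w)$.

We call a method \emph{reliable} for $G$ if it reverses each fixed edge of $G$ with probability at most $1/(50d)$. Any consistent method is reliable once $m$ is large enough.

\subsection{Differential Privacy}

\begin{define}[\cite{dmns}]
An algorithm $\Ac$ is $(\epsilon,\delta)$-\textbf{differentially private} if, for every event $E$ and all datasets $\Dc,\tilde\Dc$ that differ in one entry,
\[
\Pr[\Ac(\Dc)\in E]\le e^{\epsilon}\Pr[\Ac(\tilde\Dc)\in E]+\delta .
\]
Privacy is \textbf{pure} if $\delta=0$ and \textbf{approximate} otherwise.
\end{define}

One record affects only one $\pi_i$. It therefore suffices to make the aggregator private with respect to replacing one order.

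We use three standard facts \cite{dr}. First, if $\Dc$ and $\tilde\Dc$ differ in at most $k$ entries, then
\begin{equation}\label{eq:group}
\Pr[\Ac(\Dc)\in E]\le e^{k\epsilon}\bigl(\Pr[\Ac(\tilde\Dc)\in E]+k\delta\bigr).
\end{equation}
Second, if one entry changes a statistic by at most $\Delta$, then adding Laplace noise of scale $\Delta/\epsilon$ is $(\epsilon,0)$-private. Third, the exponential mechanism selects one of $q$ counts with $(\epsilon,0)$-privacy, and it falls short of the largest count by $g$ or more with probability at most $qe^{-\epsilon g/2}$.

\section{Privacy for Reliable Methods}

This section treats reliable methods, and Section~\ref{sec:any} treats arbitrary ones. Table~\ref{tab} summarizes these results together with the lower bounds of Section~\ref{sec:lower}.

\begin{table}[t]
\centering\small
\caption{Number of blocks for purely private aggregation. The first row is optimal up to a constant factor and the second up to logarithmic factors. The ``no'' assumes one-way functions.}\label{tab}
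\medskip
\begin{tabular}{l|l|l|c}
\hline
\textbf{Method} & \textbf{Released order} & \textbf{Blocks} & \textbf{Efficient}\\ \hline\hline
reliable & valid with probability $1-\beta$ & $\Theta(d\log(d/\beta)/\epsilon)$ & yes\\ \hline
arbitrary & each edge error grows by $O(\log^2d)$ & $\tilde\Theta(d/\epsilon)$ & yes\\ \hline
valid with probability $0.99$ & valid with probability $2/3$ & $O(d^3\log d/\epsilon)$ & no\\ \hline
\end{tabular}
\end{table}

\subsection{Weighted Voting}

We build the order from left to right. Each block has a weight and supports its earliest remaining variable. We choose a variable with probability roughly proportional to its support, except that small supports are suppressed exponentially. The supporters of the winner then share a payment. Put $\lambda:=\epsilon T/(6d)$ and, for $b\ge0$,
\[
\phi(b):=\begin{cases}e^{b-\lambda}& b\le\lambda,\\ 1+b-\lambda& b>\lambda,\end{cases}
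\qquad
c(b):=\log\frac{\phi(b)}{\phi(0)}=\begin{cases}b& b\le\lambda,\\ \lambda+\log(1+b-\lambda)& b>\lambda.\end{cases}
\]
The function $\phi$ is increasing and $1$-Lipschitz, and $\phi(b)\ge1+b-\lambda$. The function $c$ is increasing and concave, with $0\le c(b)\le b$. With the convention $c(0)/0=1$, the factor $1-c(b)/b$ is therefore nonnegative and nondecreasing in $b$.

\begin{algorithm}[H]
\caption{Private ordering by weighted voting}\label{alg:vote}
\begin{algorithmic}[1]
\STATE \textbf{Input:} orders $\pi_1,\ldots,\pi_T$ and privacy level $\epsilon$
\STATE $U:=[d]$, and $w_i:=\epsilon/2$ for all $i$
\FOR{$t=1,\ldots,d$}
\STATE For $u\in U$, let $S_u:=\{i:u\text{ is the first element of }U\text{ in }\pi_i\}$ and $b_u:=\sum_{i\in S_u}w_i$
\STATE Draw $u\in U$ with probability $\phi(b_u)/Z$, where $Z:=\sum_{v\in U}\phi(b_v)$
\STATE $w_i:=w_i\,(1-c(b_u)/b_u)$ for all $i\in S_u$
\STATE $\sigma_t:=u$ and $U:=U\setminus\{u\}$
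\ENDFOR
\STATE \textbf{Return:} $\sigma=(\sigma_1,\ldots,\sigma_d)$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:vote}
Let $T\ge(12d/\epsilon)\log(3d/\beta)$. Algorithm~\ref{alg:vote} runs in time $O(Td)$ and has the following properties.
\begin{enumerate}
\item It is $(\epsilon,0)$-differentially private.
\item On every input, with probability at least $1-\beta/3$, it places $u$ before $v$ simultaneously for all $u\ne v$ with $\ell(u,v)\le1/(6d)$.
\end{enumerate}
\end{thm}

\begin{proof}
The running time follows by keeping a pointer into each $\pi_i$.

\emph{The normalizer is large.} We claim that $Z\ge d$ at every step of every execution, even if one initial weight is set to zero. By assumption $e^{\lambda/2}\ge3d/\beta$, so $\lambda>1$. Also $e^{\lambda/2}\ge\lambda+1/2$, and hence $e^\lambda\ge1+3d\lambda$. The total weight starts between $3d\lambda-\epsilon/2$ and $3d\lambda$. A step reduces it by $c(b_u)\le\lambda+\log(1+3d\lambda)\le2\lambda$. Before any step it is thus at least $3d\lambda-\epsilon/2-2(d-1)\lambda\ge d\lambda$, and
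\[
Z\ge\sum_{u\in U}(1+b_u-\lambda)\ge d\lambda-d(\lambda-1)=d .
\]

\emph{Privacy.} Fix a block $k$ and an output $\sigma$. Consider a reference execution in which $w_k$ starts at zero, and mark its quantities with a bar. Its output probability $\bar P(\sigma)$ does not depend on $\pi_k$. Follow both executions along the choices $\sigma_1,\ldots,\sigma_d$. Their weights are then deterministic, and they have the same sets $S_u$.

We have $w_i\ge\bar w_i$ for all $i$ at all times. This holds at the start. If it holds before a step then $b_u\ge\bar b_u$, and the update preserves it because $1-c(b)/b$ is nonnegative and nondecreasing.

Let $\Delta_t:=\sum_i(w_i-\bar w_i)\ge0$ be the excess weight before step $t$, so that $\Delta_1=\epsilon/2$. Write $b^t$ and $\bar b^t$ for the supports of $\sigma_t$ at step $t$. By the choice of payment,
\[
\Delta_t-\Delta_{t+1}=c(b^t)-c(\bar b^t)=\log\frac{\phi(b^t)}{\phi(\bar b^t)}\ge0 .
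\]
Since $\phi$ is increasing and $1$-Lipschitz, $0\le Z_t-\bar Z_t\le\Delta_t\le\epsilon/2$. Together with $\bar Z_t\ge d$ this gives $0\le\log(Z_t/\bar Z_t)\le\epsilon/(2d)$. Therefore
\[
\log\frac{P(\sigma)}{\bar P(\sigma)}=(\Delta_1-\Delta_{d+1})-\sum_{t=1}^d\log\frac{Z_t}{\bar Z_t}\in\Bigl[-\frac\epsilon2,\frac\epsilon2\Bigr].
\]
Two inputs that differ only in $\pi_k$ have the same $\bar P$, which proves part 1.

\emph{Accuracy.} Say that a step errs if it selects $v$ while some other $u\in U$ has $\ell(u,v)\le1/(6d)$. Every supporter of such a $v$ places it before $u$. Weights never increase, so $b_v\le\frac{T}{6d}\cdot\frac\epsilon2=\lambda/2$. A step thus errs with probability at most $de^{-\lambda/2}/Z\le e^{-\lambda/2}$. A union bound over the steps gives $de^{-\lambda/2}\le\beta/3$.
\end{proof}

The rotations in the introduction show that $1/(6d)$ cannot be replaced by $1/d$, even without privacy. The privacy proof uses only that each block names one element of $U$, based on its own data and the earlier outputs. A block may therefore also refit its regressions after every step.

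\subsection{Releasing Orders and Graphs}

Theorem~\ref{thm:vote} privatizes every reliable method. It also covers methods that return a sparse DAG with some spurious edges, which may differ from block to block.

\begin{cor}\label{cor}
\leavevmode
\begin{enumerate}
\item If a method is reliable for $G$ on $m$ records, then $m\lceil(12d/\epsilon)\log(3d/\beta)\rceil$ records suffice to release, with $(\epsilon,0)$-privacy, an order that is valid with probability at least $1-\beta$.
\item Suppose that a procedure on $m$ records always returns a DAG with at most $s$ edges, and omits each fixed edge of $G$ with probability at most $1/(50d)$. Then $O(m(d+s)\log(d/\beta)/\epsilon)$ records suffice to release, with $(2\epsilon,0)$-privacy, a DAG with at most $2s$ edges that contains $G$ with probability at least $1-\beta$.
\end{enumerate}
\end{cor}

\begin{proof}
By the Chernoff bound, more than $T/(6d)$ blocks reverse (or omit) a given edge with probability at most $(6e/50)^{T/(6d)}\le e^{-\lambda}\le(\beta/(3d))^2$. With probability at least $1-\beta/9$ this happens for no edge of $G$. Part 1 now follows from Theorem~\ref{thm:vote}.

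For part 2 we may assume $1\le s\le d(d-1)/2$. Sort each block's DAG topologically and run Algorithm~\ref{alg:vote} to obtain $\sigma$. Next, count how many blocks contain each possible edge. Select $2s$ distinct edges in turn by the exponential mechanism, with privacy level $\epsilon/(2s)$ each. Release the selected edges that agree with $\sigma$.

Every edge of $G$ has count at least $5T/6$. As long as one remains unselected, a round picks a count above $T/2$, except with probability $d^2e^{-\epsilon T/(12s)}$. Fewer than $2s$ counts exceed $T/2$. For the stated $T$, all edges of $G$ are therefore selected with probability at least $1-\beta/3$.
\end{proof}

\section{Privacy for Arbitrary Methods}\label{sec:any}

On real data a method will often reverse some edges, and it is then judged by how many it reverses \cite{rolland}. Our next result assumes nothing about the method.

\begin{thm}\label{thm:any}
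There is an absolute constant $C$ such that, for $T\ge Cd\log^6(d/\beta)/\epsilon$, some polynomial-time $(\epsilon,0)$-differentially private aggregator has the following property. For every input there is an event $\mathcal E$ of probability at least $1-\beta$ such that, for all $u\neq v$,
\[
\Pr[\mathcal E\text{ holds and }v\text{ precedes }u\text{ in }\sigma]\le C\log^2d\cdot\ell(u,v).
\]
\end{thm}

Let $R_G(\pi)$ be the number of edges of $G$ that $\pi$ reverses. Summing over edges and averaging over the data gives, for every method, every data distribution and every $G$,
\[
\E\,R_G(\sigma)\le C\log^2d\cdot\E\,R_G(\pi_1)+\beta d^2 .
\]
Since $T$ is polylogarithmic in $1/\beta$, the last term can be made polynomially small. We prove the theorem by giving a non-private sorting procedure that rarely makes close comparisons, and then simulating it privately.

\subsection{Sorting with Random Thresholds}

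Put $\kappa:=4\log(8d)$, $H:=2+\log_{5/4}d$ and $L:=1+\lceil\log_2d\rceil$. A \emph{run} is an execution of $\Sort([d])$.

\begin{algorithm}[H]
\caption{$\Sort(V)$}\label{alg:sort}
\begin{algorithmic}[1]
\STATE If $|V|\le1$, return $V$. Otherwise let the pivot $p$ be the smallest index in $V$, and let $V':=V\setminus\{p\}$
\STATE Draw $\theta$ uniformly from $[0.4,0.6]$, and $\rho$ from the exponential distribution with rate $\kappa$
\STATE If $\rho>1/4$, abort the whole run
\IF{the average of $\ell(p,u)$ over $u\in V'$ is at most $\theta$}
\STATE $a(u):=\ell(u,p)$ and $B:=\{u\in V:a(u)\le\rho\}$
\STATE \textbf{Return:} $(\Sort(B\setminus\{p\}),\ p,\ \Sort(V\setminus B))$
\ELSE
\STATE $a(u):=\ell(p,u)$ and $B:=\{u\in V:a(u)\le\rho\}$
\STATE \textbf{Return:} $(\Sort(V\setminus B),\ p,\ \Sort(B\setminus\{p\}))$
\ENDIF
\end{algorithmic}
\end{algorithm}

To find the ball $B$, place $V'$ at the leaves of a balanced binary tree, which has at most $L$ levels. Starting at the root, compare $\rho$ with the minimum of $a$ below the current node, and visit the children only if that minimum is at most $\rho$.

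A run now touches the input only through \emph{comparisons} of a statistic $q\in[0,1]$ with a threshold $r\in[0,1]$. Each $q$ is an average or a minimum of reversal rates, so replacing one order changes it by at most $1/T$. We call $|q-r|$ the \emph{gap} of the comparison.

\begin{lem}\label{lem:sort}
Let $K:=10d+6\kappa LHd=O(d\log^3d)$. On every input:
\begin{enumerate}
\item A run aborts with probability at most $1/8$.
\item It returns an order with $v$ before $u$ with probability at most $2\kappa H\ell(u,v)$.
\item For every $x>0$, its expected number of comparisons with gap at most $x$ is at most $Kx$.
\end{enumerate}
\end{lem}

\begin{proof}
We count only calls with $|V|\ge2$. There are at most $d$ of them, because their pivots are distinct. Each aborts with probability $e^{-\kappa/4}=1/(8d)$, which gives part 1.

In a call that does not abort, the average of $1-a(u)$ over $V'$ is at most $0.6$ in either branch, while $1-a(u)\ge3/4$ on $B$. Hence $|B\setminus\{p\}|\le0.8|V'|$. For the analysis, define $a$ and $B$ by the same rules in an aborting call. A variable is a pivot at most once, and at most one call aborts. It follows that \emph{each variable lies in at most $H$ balls}. Below, probabilities within a call are conditional on the past and on $\theta$.

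For part 2 we may assume $\ell(u,v)<1/2$. Consider a call with $u,v\in V$ that does not abort. In the first branch we cannot have $u=p$ and $v\in B$, because $\ell(v,u)>1/4$. So the call puts $v$ ahead of $u$ only if $a(v)\le\rho<a(u)$. The triangle inequality gives $a(u)\le a(v)+\ell(u,v)$, so this has probability at most
\[
e^{-\kappa a(v)}\bigl(1-e^{-\kappa\ell(u,v)}\bigr)\le\kappa\,\ell(u,v)\Pr[v\in B].
\]
In the second branch the same argument gives the bound $\kappa\,\ell(u,v)\Pr[u\in B]$. Summing over calls and taking expectations proves part 2.

For part 3, each comparison with $\theta$ has gap at most $x$ with probability at most $10x$. These contribute at most $10dx$. Assign each tree comparison to a variable that attains its minimum. Within a call, each variable receives at most $L$ comparisons. If $x\le1/\kappa$, then
\[
\Pr[|a(u)-\rho|\le x]\le2x\kappa e^{-\kappa(a(u)-x)}\le6\kappa x\Pr[u\in B].
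\]
The sizes of all balls sum to at most $Hd$, so tree comparisons contribute at most $6\kappa LHd\,x$. If $x>1/\kappa$, the same bound holds because a call makes at most $2L|B|$ tree comparisons in all.
\end{proof}

\subsection{Private Comparisons}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Put $K':=8K(1+\log(8K))$. Call a run \emph{good} if it does not abort and its gaps satisfy $\sum1/\mathrm{gap}\le K'$. By Lemma~\ref{lem:sort}, some gap is at most $1/(8K)$ with probability at most $1/8$. Since $1/g=1+\int_g^1x^{-2}\,dx$, the expected sum of $1/\mathrm{gap}$ over the larger gaps is at most
\[
K+\int_{1/(8K)}^1Kx\cdot x^{-2}\,dx=K'/8 .
\]
By Markov's inequality and the bound on aborting, a run is good with probability at least $5/8$.

\emph{The aggregator.} Let $n_0:=\lceil\log_2(2/\beta)\rceil$ and $\Lambda:=\log(16K'n_0/\beta)$. To compare $q$ with $r$, proceed through $j=0,1,2,\ldots$. At stage $j$, draw $y:=q+2^{-j}\xi/\Lambda$, where $\xi$ is a fresh standard Laplace variable. If $|y-r|>2^{-j}$, stop and answer with the sign of $y-r$. We say that this draw has \emph{price} $2^j$.

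A \emph{trial} is a run that uses these answers. It is abandoned if it aborts, or if its next draw would bring its total price above $8K'$. The aggregator makes up to $n_0$ trials and returns the result of the first one that finishes. If none finishes, it returns $(1,\ldots,d)$. This takes polynomial time.

\emph{Privacy.} Fix the values of all the $\theta$'s and $\rho$'s. The earlier values of $y$ then determine the next statistic and its price. Replacing one order changes the conditional log-density of a draw of price $2^j$ by at most $\Lambda2^j/T$. On every transcript the prices sum to at most $8K'n_0$. The log-density of the transcript thus changes by at most $8K'n_0\Lambda/T$. This is at most $\epsilon$ for large enough $C$, because $K'n_0\Lambda=O(d\log^6(d/\beta))$.

\emph{Accuracy.} There are at most $8K'n_0$ draws. With probability at least $1-\beta/2$, all of them have $|\xi|\le\Lambda$. In that case every answer is correct. A comparison then stops no later than the first $j$ with $2^j>2/\mathrm{gap}$, so its total price is at most $8/\mathrm{gap}$.

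Couple the trials with $n_0$ independent exact runs that use the same $\theta$'s and $\rho$'s. Let $\mathcal E$ be the event that all $|\xi|\le\Lambda$ and that some exact run is good. Then $\Pr[\mathcal E]\ge1-\beta/2-2^{-n_0}\ge1-\beta$. On $\mathcal E$, each trial follows its exact run until it ends, and it finishes if that run is good. So $\sigma$ is the output of some exact run $i$ whose predecessors are all not good. By independence and Lemma~\ref{lem:sort}, the probability in the theorem is at most
\[
\sum_{i\ge1}2^{-(i-1)}\cdot2\kappa H\ell(u,v)=4\kappa H\ell(u,v)=O(\log^2d)\,\ell(u,v).\qedhere
\]
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Sample Size}

The next bound applies to all private algorithms, including those that inspect the records directly.

\begin{thm}\label{thm:lower}
Let $d\ge5$, $h:=\lfloor(d-1)/2\rfloor$ and $\beta\le1/4$. Suppose that an $(\epsilon,\delta)$-differentially private algorithm, given $n$ records from any event-time ANM of in-degree at most two, returns a valid order with probability at least $1-\beta$. Then
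\[
n\ge\frac{h}{3\epsilon}\log\frac{1-\beta}{\beta+4\delta n}.
\]
If $\delta=0$, then also $n\ge\log((1-\beta)\,d!)/\epsilon$.
\end{thm}

\begin{proof}
We use a root $Y$ and variables $X_0,\ldots,X_{2h-1}$, indexed modulo $2h$. If $d$ is even we add one isolated variable. For $z\in\{0,1\}^h$ put $J_z:=\{2g+z_g:0\le g<h\}$. Let $Y$ be uniform on $\bigcup_{j\in J_z}(j,j+1)$, let each $N_j$ be uniform on $(0,1)$, and put $s_j(y):=y+((j-\lfloor y\rfloor)\bmod2h)$. Define
\[
X_j=\begin{cases}s_j(Y)+N_j& j\in J_z,\\ \max\{s_j(Y),X_{j-1}\}+N_j& j\notin J_z.\end{cases}
\]
This is an event-time ANM. Let $j(\sigma)$ be the index of the first $X$-variable in the output $\sigma$. If $\sigma$ is valid, then $j(\sigma)\in J_z$.

For $j\notin J_z$ we have $j\ne\lfloor Y\rfloor$, so $s_j(Y)=s_{j-1}(Y)+1$. By induction around the cycle, starting at $\lfloor Y\rfloor$, we get $X_j=s_j(Y)+N_j$ for all $j$. A record therefore has law
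\[
P_z=\frac1h\sum_{j\in J_z}Q_j,
\]
where $Q_j$, its law given $\lfloor Y\rfloor=j$, does not depend on $z$.

Fix $z$ and $g$, and let $z'$ be $z$ with bit $g$ flipped. Let $P^\circ$ be the average of the $h-1$ components shared by $P_z$ and $P_{z'}$. Let $E$ be the event $j(\sigma)=2g+z_g$, and let $p_z,p_{z'},p^\circ$ be its probabilities when the records come from $P_z,P_{z'},P^\circ$. A sample from $P_z$ or $P_{z'}$ can be generated from a sample from $P^\circ$ by replacing $M\sim\mathrm{Bin}(n,1/h)$ records, at positions independent of that sample. By \eqref{eq:group},
\[
p_z\le\E[e^{\epsilon M}(p^\circ+M\delta)],\qquad p_{z'}\ge\E[e^{-\epsilon M}]\,p^\circ-\delta\,\E M .
\]
Put $x:=n/h$. Since $\epsilon\le1$, we have $\E e^{\epsilon M}\le e^{2\epsilon x}$ and $\E[Me^{\epsilon M}]\le3xe^{2\epsilon x}$. Jensen's inequality gives $\E e^{-\epsilon M}\ge e^{-\epsilon x}$. Hence
\[
p_z\le e^{3\epsilon x}(p_{z'}+4\delta x).
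\]
Sum over $g$ and average over $z$. The terms $p_z$ add up to the average probability that $j(\sigma)\in J_z$, which is at least $1-\beta$. The terms $p_{z'}$ add up to the average probability that $j(\sigma)\notin J_{z'}$ under $P_{z'}$, which is at most $\beta$. So $1-\beta\le e^{3\epsilon n/h}(\beta+4\delta n)$, which is the first claim.

For the second claim, each order $\pi$ is the only valid order of the chain $X_{\pi(t)}=X_{\pi(t-1)}+N_{\pi(t)}$. By \eqref{eq:group} with $k=n$, the algorithm returns $\pi$ with probability at least $e^{-\epsilon n}(1-\beta)$ on any fixed dataset. These $d!$ probabilities sum to one.
\end{proof}

Together with Corollary~\ref{cor} for $m=1$, this determines the sample size for ordering event-time ANMs. It is one record without privacy and $\Theta(d\log(d/\beta)/\epsilon)$ records with pure privacy. When $\delta\le\beta/(4n)$ it is still $\Omega(d\log(1/\beta)/\epsilon)$. So approximate privacy does not give its usual square-root saving in $d$, and for $\beta\le1/d$ it saves at most a constant factor. The same bounds hold for the number of blocks of any aggregator, since an aggregator can be applied to the sorted records.

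Two variations of the construction are worth noting. First, the edges $X_{j-1}\to X_j$ never delay an event. If each $N_j$ is replaced by an exponential variable with a small probability, they sometimes do. Letting this probability tend to zero gives the same bound for models in which every edge affects the data.

Second, the cost multiplies the block size. Given $m\ge\log(50d)$, put $\nu:=\log(50d)/m$. With probability $1-\nu$ draw $Y$ uniformly from $(-1,0)$ instead, and let all $f_j$ vanish when $Y<0$. This is an ANM, and sorting the first of $m$ records that has $Y>0$ is a reliable method. The proof above, with $M\sim\mathrm{Bin}(n,\nu/h)$, shows that every private algorithm needs $n=\Omega(md/\epsilon)$ when $\beta=1/d$ and $\delta\le\beta/(4n)$. This is within a factor $\log d$ of Corollary~\ref{cor}.

\subsection{Running Time}

Theorem~\ref{thm:vote} protects all edges at once but needs error rates of order $1/d$. Theorem~\ref{thm:any} allows any error rate but protects edges one at a time. One might hope to have both. Say that an aggregator \emph{tolerates failure rate $\eta$} if the following holds for every DAG $G$: whenever the $\pi_i$ are i.i.d.\ and each is valid for $G$ with probability at least $1-\eta$, the output is valid with probability at least $2/3$.

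Without a time limit, failure rate $1/4$ can be tolerated. For any constant $\alpha>0$, the mechanism of Blum, Ligett and Roth \cite{blr} takes $O(\log|\mathcal Y|\log|\mathcal Q|/\epsilon)$ elements of a set $\mathcal Y$ and returns a synthetic list with $(\epsilon,0)$-privacy. With probability $1-\alpha$, this list preserves the frequency of every predicate in $\mathcal Q$ to within $\alpha$. Take $\mathcal Y$ to be the set of orders, $\mathcal Q$ the predicates ``valid for $G$'', and $\alpha=1/25$. With $T=O(d^3\log d/\epsilon)$, a random synthetic order is then valid with probability at least $3/4-2\alpha>2/3$.

\begin{thm}\label{thm:hard}
Assume that one-way functions exist, and fix $\eta\in(0,1/4]$. No polynomial-time $(\epsilon,\delta)$-differentially private aggregator with $T=\mathrm{poly}(d)$ and $\delta\le1/(10T)$ tolerates failure rate $\eta$.
\end{thm}

\begin{proof}
We use two known results. First, one-way functions yield stateless signature schemes in which no efficient adversary, given signatures on messages of its choice, can sign a new message with non-negligible probability \cite{rompel,goldreich}. Second, we use the PCP theorem in its witness-preserving form, as in \cite{uv}. There are a constant $\gamma\in(0,1)$ and three polynomial-time maps. The first sends a circuit to a 3-CNF formula. The second sends an input accepted by the circuit to a satisfying assignment. The third sends any assignment that satisfies more than a $1-\gamma$ fraction of the clauses to an accepted input.

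\emph{From signatures to vertex covers.} Generate keys with security parameter $k$. Apply the first map to the circuit that accepts a $k$-bit message with a valid signature. We may assume that each clause has exactly three literal occurrences. Form a graph $\Gamma$ whose vertex set $V$ consists of these occurrences, joining two if they share a clause or contradict each other. Put $\alpha_0:=2/3$ and $\alpha_1:=(2+\gamma)/3$.

A signed message yields a vertex cover of size $\alpha_0|V|$, by omitting one true literal from each clause. Conversely, the complement of a cover of size less than $\alpha_1|V|$ is a consistent set of literals that meets more than a $1-\gamma$ fraction of the clauses. Such a cover yields a signed message.

\emph{Amplifying the gap.} We define acyclic networks $D_r$ with a source $s$, a sink $t$, and arcs labeled by elements of $V^r$. The network $D_0$ is a single arc with the empty label. The network $D_r$ has one branch from $s$ to $t$ for each edge $uv$ of $\Gamma$. This branch consists of two copies of $D_{r-1}$ in series, whose labels are prefixed by $u$ and by $v$ respectively.

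Call $A\subseteq V^r$ \emph{blocking} if every path from $s$ to $t$ has an arc with label in $A$. For $r\ge1$ put $A_v:=\{w:(v,w)\in A\}$. Then $A$ is blocking exactly when
\[
W(A):=\{v:A_v\text{ is blocking in }D_{r-1}\}
\]
is a vertex cover of $\Gamma$. In particular, $W^r$ is blocking for every cover $W$.

From a blocking set with $|A|<(\alpha_1|V|)^r$ we can efficiently find a cover of size less than $\alpha_1|V|$. Either $W(A)$ is such a cover, or some $v\in W(A)$ has $|A_v|<(\alpha_1|V|)^{r-1}$ and we recurse on $A_v$. The recursion must stop before $r=0$, since a blocking set is nonempty.

Fix a constant $r\ge1$ with $40(\alpha_0/\alpha_1)^r\le\eta$. The variables are the nodes of $D_r$, padded with isolated nodes so that $d$ is a fixed polynomial in $k$.

\emph{The orders and the graph.} For $I\subseteq V^r$, let $G_I$ consist of the arcs with labels in $I$, together with the arc $t\to s$. To draw an input order, sign a uniformly random message, compute its cover $W$, and sort $G_{V^r\setminus W^r}$ topologically. That graph is acyclic because $W^r$ is blocking. Run the aggregator on $T$ such orders to obtain $\sigma$.

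Independently, let $I$ consist of $\tau:=\lceil3\alpha_1^{-r}\rceil\le4\alpha_1^{-r}$ labels drawn uniformly with replacement. An input order is valid for $G_I$ unless $I$ meets $W^r$, which has probability at most $\tau\alpha_0^r\le\eta/10$. By Markov's inequality, with probability at least $0.9$ over $I$, a random input order is valid for $G_I$ with probability at least $1-\eta$. For such $I$ the graph $G_I$ is acyclic and the aggregator's guarantee applies. Overall, $\sigma$ is valid for $G_I$ with probability at least $0.6$.

\emph{Forging a signature.} Let $A$ be the set of labels of the arcs of $D_r$ that $\sigma$ reverses. If $\sigma$ is valid for $G_I$, then $A\cap I=\emptyset$. Also $t$ then precedes $s$, so $A$ is blocking. Given the keys, $I$ is independent of $A$, and it misses a set of size at least $(\alpha_1|V|)^r$ with probability at most $e^{-3}<0.05$. Hence, with probability at least $0.55$, the set $A$ is blocking and smaller than this, and we can extract a signed message from $\sigma$.

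If the $i$th order were replaced by an independent one, the extracted message would equal the $i$th message with probability at most $2^{-k}$. By privacy, it does so in the actual experiment with probability at most $e^\epsilon2^{-k}+\delta$. We thus sign a new message with probability at least $0.55-T(e^\epsilon2^{-k}+\delta)\ge0.4$ for large $k$. This contradicts the security of the signatures.
\end{proof}

\section{Conclusion}

Every reliable causal ordering method can be made purely private by running it on $\Theta(d\log d/\epsilon)$ blocks, and no aggregator can use fewer. With polylogarithmically more blocks, an arbitrary method can be made private while its edge errors grow by at most a factor $O(\log^2d)$.

Three gaps remain. Under approximate privacy with constant $\beta$, our upper and lower bounds differ by a factor $\log d$. We do not know whether the factor $\log^2d$ in Theorem~\ref{thm:any} is necessary. Efficient aggregation tolerates failure rates of order $1/d$ but, assuming one-way functions, no constant rate, and the threshold between these is open. Our lower bounds are worst-case over models, so a particular model with strong edges may admit a cheaper private algorithm.

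\end{document}
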